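\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Est}{\textsc{Est}}
\newcommand{\Lab}{\textsc{Label}}
\newcommand{\Mean}{\textsc{Mean}}
\newcommand{\Cert}{\textsc{Certify}}
\newcommand{\Probe}{\textsc{Probe}}

\title{Chance Is Asymptotically Free:\\ The Optimal Branching Factor of Stochastic Minimax Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-confidence best-action identification in game trees where every move is followed by an arbitrary random transition that can only be simulated. With $b$ moves per position and no randomness, the cost of optimal search grows by a factor of about $b/2$ per level. Known guarantees for stochastic trees lose this gain from pruning and pay a further factor at every level for averaging. We prove that both losses vanish as $b$ grows. Our algorithm, FSC, searches a stochastic two-player game to depth $d$ and any fixed accuracy at cost $O_b\bigl(((\frac12+o(1))b)^d\bigr)$, whatever the number of states. This matches the Saks--Wigderson lower bound for deterministic games, and it is exponentially less than the size of a single determinization of the game. For Markov decision processes we obtain the optimal factor $(1+o(1))b$. FSC needs no unbiased oracle for minimax values. It builds evaluators of all fidelities from the simulator, and at the finest fidelity it looks for one refutation instead of averaging.
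\end{abstract}

\section{Introduction}
A planner in a random environment has two ways to spend its budget. It can look further ahead, or it can sample more outcomes of the moves it has already considered. These demands appear to multiply: drawing $k$ outcomes for each of $b$ moves gives a search that grows by a factor $kb$ per level. Randomness also obstructs pruning. In a deterministic game one good reply refutes a move. After a chance event, one good reply says something about one outcome only.

Chen and Chen \cite{cc} model the choice between depth and sampling with two oracles, a cheap evaluator with a known bias envelope and an expensive sampler that is unbiased for the minimax value of any node. They bound the cost of their algorithm by a reference complexity that sums over all children of each expanded node. They point out that this reference is not a lower bound, and that unbiased samplers may be unavailable in multi-agent reinforcement learning. There the expensive resource is a simulator, and an accurate value for a node must itself be computed by search. This leaves the underlying question open: \emph{what does one more level of lookahead cost in a stochastic game?}

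We answer this question asymptotically in the number of moves. One more level costs what it costs without randomness.

\paragraph{Contributions.}
We give an $(\varepsilon,\delta)$-PAC algorithm, fast-slow certification (FSC), that uses only a simulator and a biased evaluator. For all sufficiently large $b$, its cost grows per level by the factor
\[
\bigl(1+10(\log b)^{-1/16}\bigr)\frac b2 \quad\text{for two alternating players},\qquad
\bigl(1+10(\log b)^{-1/16}\bigr)\,b \quad\text{for one agent}
\]
(Theorem~\ref{thm:main}). There is no assumption on the transition laws, the number of states or the gaps inside the tree. Both factors are optimal up to $1+o(1)$ (Theorem~\ref{thm:opt}). To our knowledge, this is the first algorithm for games with unrestricted chance nodes whose worst-case growth factor is below $b$. It is also the first to match, asymptotically, the base of the exponential lower bound for planning with a simulator. The results are asymptotic in $b$, and we do not determine the exact factor for a fixed $b$.

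\paragraph{Related works.}
For deterministic Boolean game trees, Saks and Wigderson \cite{sw} found the optimal randomized factor $(b-1+\sqrt{b^2+14b+1})/4=b/2+O(1)$, and Santha \cite{santha} extended their lower bound to algorithms that may err. Zhang \cite{zhang} showed that randomized $\alpha$-$\beta$ search attains $(\frac12+o(1))b$ for real payoffs. Our result is the counterpart of Zhang's for games with chance. Sparse sampling \cite{kmn} handles arbitrary transitions with a factor $b\cdot\mathrm{poly}(d,1/\varepsilon,\log b)$ at depth $d$, against a lower bound of $b$ for one agent. Multilevel schemes \cite{beck} remove the dependence of the factor on $\varepsilon$ in discounted problems, with a sampling ratio of order at least $b^2$ per level. Appendix~\ref{app:related} discusses further work.

\section{Problem Setup and Preliminaries}
We first describe the tree and the oracles. We then introduce the cheap bounds used by FSC and the quantity that its expensive searches test. Logarithms are natural.

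\subsection{Minimax tree with chance nodes and two oracles}
\paragraph{Stochastic game tree.}
A \emph{position} $x$ of height $0$ has a payoff $V(x)\in[-1,1]$. A position of height $h\ge1$ has $b$ \emph{actions} $q_1,\dots,q_b$. Each is an arbitrary probability distribution over positions of height $h-1$, and we call it an action of height $h-1$. Values are taken from the viewpoint of the player to move:
\[
Q(q)=\E_{x\sim q}V(x),\qquad V(x)=\max_{1\le a\le b} sQ(q_a).
\]
Here $s=-1$ for a zero-sum game with \emph{alternating} players, and $s=+1$ for a \emph{single agent}. Positions record the history, so intermediate rewards can be included in the payoff. The root has height $D$, and $\Delta_*\ge0$ is the difference between the values $sQ(q_a)$ of its two best actions.

\begin{definition}[Fast oracle]
A fast query at a position $x$ of height $h$ costs $1$. It returns $V_F(x)\in[-1,1]$ with $|V_F(x)-V(x)|\le B(h)$, where $B$ is known and nondecreasing and $B(0)=0$.
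\end{definition}

\begin{definition}[Simulator]
A slow query at an action $q$ costs $c\ge1$ and returns an independent position $x\sim q$.
\end{definition}

The fast oracle is that of \cite{cc}, and the simulator replaces their unbiased oracle. Queries may be made at the root and at any position returned so far. An algorithm is $(\varepsilon,\delta)$-PAC if, with probability at least $1-\delta$, it stops and returns a root action whose value is within $\varepsilon$ of the best. Let
\[
d(\rho)=\min\{d\ge1: B(D-d)\le\rho\}.
\]
Cutting the tree at depth $d(\rho)$ and using $V_F$ as the payoff changes each value by at most $\rho$, because maxima and averages are nonexpansive. All subroutines work in such a truncated tree and treat its payoffs as exact. For subroutines, \emph{cost} means the number of queries of either kind.

\subsection{Reference cost, labels, and hidden surplus}
\paragraph{Parameters.}
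We assume that $b\ge b_0$ for a large absolute constant $b_0$. Asymptotic notation refers to $b\to\infty$ and is uniform in all other quantities. Put
\[
\ell=\log b,\quad \alpha=\ell^{1/2},\quad \eta=\ell^{-1/16},\quad \beta=\eta^2,\quad A=20\log\ell,\quad Z=2A,\quad \zeta=2A/\alpha .
\]
Thus $\alpha=\eta^{-8}$, $A=O(\log(1/\eta))$ and $\alpha^{2\alpha}=b^{o(1)}$. The growth factor and the \emph{reference cost} at height $h$ and precision $y$ are
\begin{equation}\label{eq:lambda}
\lambda=\begin{cases}(1+10\eta)\,b/2,& s=-1,\\ (1+10\eta)\,b,& s=+1,\end{cases}
\qquad U_h(y)=b\,\lambda^h(8/y)^\alpha .
\end{equation}
In both cases $bU_{h-1}\le2U_h$. We construct the following object by induction on $h$. Every call of a procedure uses fresh randomness.

\begin{definition}[Estimator]\label{def:est}
An estimator $\Est_h(q,g,\varphi)$ takes an action $q$ of height $h$, a width $g>0$ and $\varphi\in(0,\frac12]$. With probability at least $1-\varphi$ it returns a number within $g/2$ of $Q(q)$. Its cost never exceeds $\ell\log(1/\varphi)\,U_h(g)$. When $\varphi$ is omitted it equals $b^{-10}$.
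\end{definition}

\paragraph{Labels.}
For a position $x$ of height $h$ and $0<w\le4$, the procedure $\Lab_h(x,w)$ computes a lower bound $L$ on $V(x)$. If $h=0$ it returns $V(x)$. Otherwise it runs $\Est_{h-1}$ with width $g=w$ on every action, and with width $g=w/\alpha^2$ on $\lceil\ell^2\sqrt b\rceil$ independent uniformly random actions. Each estimate $\hat Q$ gives a bound $s\hat Q-g/2$. The label $L$ is the largest of these bounds and $-1$. We call it \emph{good} if
\begin{equation}\label{eq:good}
L\le V(x)\le L+w\qquad\text{and}\qquad \#\{a: sQ(q_a)>L+w/\alpha^2\}\le\sqrt b .
\end{equation}

\begin{definition}[Hidden surplus]
Draw $x\sim q$ and $L=\Lab_h(x,w)$. Let $Y=V(x)-L$ if $L$ is good, and $Y=0$ otherwise. The \emph{hidden surplus} and the \emph{visible value} of $q$ are
\[
G_w(q)=\E Y\in[0,w],\qquad m_w(q)=Q(q)-G_w(q)\ge-1 .
\]
\end{definition}

Apart from an error $w/\alpha^2$, the hidden surplus is carried by a few good actions in each outcome. Finding them is the expensive part of the search. The visible value can be computed precisely at the cost of a coarse search.

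\begin{lemma}[Visible value]\label{lem:visible}
Let $w\le4$, and suppose that $h=0$ or that $\Est_{h-1}$ exists.
\begin{enumerate}
\item[(i)] $\Lab_h(x,w)$ is good with probability at least $1-b^{-8}$ and costs at most $\ell^3U_h(w)$.
\item[(ii)] There is a procedure $\Mean_h(q,w)$ of cost at most $\ell^8U_h(w)$. Its output is at least $-1$, and is within $w/\alpha^2$ of $m_w(q)$ with probability at least $1-b^{-6}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:prelim}.

\paragraph{Two nearby fidelities.}
A pair $(w,y)$ of positive numbers is \emph{admissible} if $y\le2$ and $e^{A/2}\le(w/y)^\alpha\le e^{2A}$. The two precisions are then almost equal, since $w=(1+o(1))y\le2y$. Their costs are far apart, since $U_h(w)\le\ell^{-10}U_h(y)$. In particular, both procedures of Lemma~\ref{lem:visible} cost at most $\ell^{-2}U_h(y)$.

\section{FSC Tree Search: Fast-Slow Certification}
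The visible value places $Q(q)$ in an interval of width $w$. To shrink the width to $y$, it suffices to exclude one of the two ends of this interval.

\begin{definition}[Certifier]\label{def:cert}
A certifier $\Cert_h(q,w,y)$ accepts or rejects. For every admissible $(w,y)$ it satisfies:
\begin{enumerate}
\item[(C1)] if $G_w(q)\ge y$, it accepts with probability at least $1-\beta$;
\item[(C2)] if $G_w(q)\le\zeta w$, it accepts with probability at most $\beta$;
\item[(C3)] its cost never exceeds $\eta^{-4}U_h(y)$;
\item[(C4)] if $s=-1$ and $G_w(q)\ge y$, its expected cost is at most $U_h(y)$.
\end{enumerate}
\end{definition}

In case (C1) almost every outcome has an action far above its label. In case (C2) almost none does. So the certifier does not need to average over outcomes. It accepts as soon as it finds one such action in one outcome.

Algorithm~\ref{alg:fsc} shows the search for alternating players. Each action $a$ has a visible upper bound, which exceeds the label by about $y_a$. If $a$ is no better than the label, the opponent has a hidden surplus of at least $y_a$ after $a$, and a recursive call refutes $a$. An action that resists refutation is verified by a more accurate estimate. Refutations have different prices, so the actions are examined in a carefully randomized order. Appendix~\ref{app:details} defines the filter and the verification step, and gives the single-agent certifier.

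\begin{algorithm}[t]
\caption{FSC skeleton, with the certifier for alternating players}\label{alg:fsc}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State $\rho_k\gets2^{-k}$; cut the tree at depth $d=d(\rho_k)$
\State $\hat v_a\gets s\cdot\Est_{d-1}(q_a,2\rho_k,\delta2^{-k}/b)$ for each root action $a$
\State \textbf{if} some $\hat a$ has $\hat v_{\hat a}-2\rho_k\ge\max_{a\ne\hat a}\hat v_a+2\rho_k-\varepsilon$ \textbf{then return} $\hat a$
\EndFor
\Statex
\Procedure{Certify$_h$}{$q,w,y$}\Comment{reject if $h=0$, or before exceeding the cost in (C3)}
\State $w'\gets ye^{A/\alpha}$; \ $\xi\gets2y/\alpha^2$
\For{$\lceil\eta^{-4}\rceil$ independent trials}
\State Draw $x\sim q$; \ $L\gets\Lab_h(x,w)$
\State $\hat m_a\gets\Mean_{h-1}(q_a,w')$ and $y_a\gets-L-\hat m_a-2\xi$ for each action $a$ of $x$
\State Verify each $a$ with $y_a>w'$; \textbf{accept} at the first success
\State $I\gets\{a: y\eta^{2/\alpha}\le y_a\le w'\}$; \ $z_a\gets\min\{Z,(y_a/y)^{\alpha/2}\}$ for $a\in I$
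\State Draw an ordered sublist $\sigma$ of $I$ from Lemma~\ref{lem:order}
\For{$a$ in $\sigma$}
\State Filter $a$ with $\Cert_{h-1}(q_a,w',yz_a^{2/\alpha})$, stepping up on each rejection
\State If $a$ passes, verify it; \textbf{accept} on success
\EndFor
\EndFor
\State \textbf{reject}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}
We state the guarantee for FSC, then its optimality, and then the inductive statement behind both.

\begin{theorem}[Correctness and cost]\label{thm:main}
Let $b\ge b_0$, $\varepsilon\in[0,1]$ and $\delta\in(0,1)$, and suppose that $\rho=(\Delta_*+\varepsilon)/16>0$. With probability at least $1-\delta$, FSC stops, returns an $\varepsilon$-optimal action, and has total oracle cost at most
\[
c\,b^2\,\lambda^{d(\rho)}\,(4/\rho)^{\sqrt{\log b}}\,\log\frac1{\rho\delta},
\]
where $\lambda$ is given by Eq.~\eqref{eq:lambda}. If $\varepsilon>0$, the cost bound with $\rho=\varepsilon/16$ holds on every run.
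\end{theorem}

Consider the envelope with $B(h)=1$ for all $h\ge1$, so that only terminal evaluations need be informative. Let $C_s(b,D,\varepsilon)$ be the least $n$ such that some algorithm making at most $n$ queries is $(\varepsilon,\frac13)$-PAC on all trees of height $D$.

\begin{theorem}[Optimal branching factor]\label{thm:opt}
Let $\lambda_{-1}=b/2$ and $\lambda_{+1}=b$. For $b\ge b_0$, $\varepsilon\in(0,1)$ and $s=\pm1$,
\[
\lambda_s\le\liminf_{D\to\infty}C_s(b,D,\varepsilon)^{1/D}\le\limsup_{D\to\infty}C_s(b,D,\varepsilon)^{1/D}\le\bigl(1+10(\log b)^{-1/16}\bigr)\lambda_s .
\]
The lower bound already holds for deterministic trees.
\end{theorem}

\begin{remark}
A \emph{determinization} samples one outcome of every action and then solves the resulting deterministic tree. That tree has $b^D$ leaves, and its value is biased because the players see future outcomes. For two players, FSC solves the actual stochastic game with exponentially fewer queries than there are leaves in that one tree. The accuracy may also shrink exponentially with the depth. For $\varepsilon\ge e^{-D/\log b}$, its contribution in Theorem~\ref{thm:main} changes $\lambda$ by a factor $1+o(1)$.
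\end{remark}

\begin{proposition}\label{prop:induction}
For $b\ge b_0$, $s=\pm1$ and every $h\ge0$, there are a certifier $\Cert_h$ and an estimator $\Est_h$.
\end{proposition}

\noindent\emph{Proof sketch.}
Averaging over outcomes occurs in two places. It is done at a slightly coarser precision for all actions, and at a much finer precision for about $\sqrt b$ actions. Both costs are negligible. What remains is the cost of refuting poor actions. A refutation of $a$ costs $z_a^{-2}U_{h-1}(y)$. The hypothesis $G_w(q)\ge y$ implies that the best action has $z_a\ge1-o(1)$ on average over outcomes. Lemma~\ref{lem:order} shows that this average condition suffices to find a good action at expected price $(1+o(1))b/2$, provided the search may abandon an outcome and draw another. That is the price of a random search through $b$ equally expensive actions in a deterministic tree. The logarithmic overheads of $\Est$ enter only the negligible terms, so they do not compound with depth. Appendix~\ref{app:proofs} gives the full proof.

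\subsection{Guarantees for discounted games and reinforcement learning}
Consider an alternating zero-sum Markov game, or a Markov decision process, on an arbitrary state space. Let the rewards $r_t$ lie in $[-1,1]$ and let the return be $(1-\gamma)\sum_t\gamma^tr_t$ with $0<\gamma<1$.

\begin{corollary}\label{cor:disc}
Fix $b\ge b_0$ and $\gamma$. As $\varepsilon\to0$, an $\varepsilon$-optimal action can be found with probability $2/3$ using
\[
(1/\varepsilon)^{\frac{\log\lambda_s+10\eta}{\log(1/\gamma)}+\sqrt{\log b}}\cdot O(\log(1/\varepsilon))
\]
simulator calls. In the worst case, $\Omega\bigl((1/\varepsilon)^{\log\lambda_s/\log(1/\gamma)}\bigr)$ calls are necessary.
\end{corollary}

For long effective horizons, the optimal exponent of $1/\varepsilon$ is therefore $(\log(b/2)+o(1))/(1-\gamma)$ for games and $(\log b+o(1))/(1-\gamma)$ for one agent. Here the limit $\gamma\to1$ is taken before $b\to\infty$.

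\section{Conclusion}
When positions have many moves, arbitrary random transitions change the optimal branching factor of tree search only by a factor $1+o(1)$. The worst-case gain from pruning survives, and no unbiased value oracle is needed. The algorithm uses two fidelities that are close in precision and far apart in cost, which turns estimation into a search for one refutation.

\paragraph{Follow-up work.}
The main open problem is the exact branching factor for fixed $b$, beginning with $b=2$. It would also be interesting to treat turn orders that mix repeated and alternating moves, and to find the best tradeoff between the growth factor and the exponent of $1/\varepsilon$.

\appendix
\section{Further Related Works and Limitations}\label{app:related}
\paragraph{Search with chance nodes.}
Ballard \cite{ballard} extended $\alpha$-$\beta$ pruning to chance nodes, and Lanctot et al.\ \cite{lanctot} combined it with sparse sampling. Neither gives a worst-case factor below $b$. TrailBlazer \cite{trail} has instance-dependent guarantees for one agent, and SmoothCruiser \cite{smooth} treats entropy-regularized values. Kaufmann and Koolen \cite{kk} study fixed-confidence identification when randomness occurs only at the leaves. Quantum algorithms for trees with chance nodes are studied in \cite{raat}.

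\paragraph{Borrowed ideas.}
Testing a move before evaluating it is the principle of SCOUT \cite{pearl}. The procedure $\Mean$ is multilevel Monte Carlo \cite{heinrich,giles}. The filter is a Wald sequential test, of the kind used in noisy computation \cite{frpu}. Lemma~\ref{lem:order} uses the ratio ordering of \cite{smith} together with restarts \cite{luby}. The contributions here are the split into visible value and hidden surplus, the certifiers, and the inequality of Lemma~\ref{lem:order} that keeps the factor $1/2$.

\paragraph{Limitations.}
The constant $b_0$ given by the proof is far too large for practice, and we report no experiments. We count oracle cost only. In particular, Lemma~\ref{lem:order} obtains its distribution from a finite linear program, whose solution uses no queries.

\section{Missing Proofs and Further Technical Details}\label{app:proofs}
\subsection{Notation Glossary}
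\begin{center}\small
\begin{tabular}{@{}ll@{}}\toprule
Notation & Meaning\\\midrule
$U_h(y)$, \ $U'=U_{h-1}(y)$ & reference cost, and its value one level down\\
$L$, \ $Y$ & label of the drawn position, and its surplus\\
$w'=ye^{A/\alpha}$ & coarse precision used for the actions of the drawn position\\
$\xi=2y/\alpha^2$ & common upper bound on $w/\alpha^2$ and $w'/\alpha^2$\\
$Q_a$, $m_a$, $G_a$ & $Q(q_a)$, $m_{w'}(q_a)$, $G_{w'}(q_a)$, so that $Q_a=m_a+G_a$\\
$a^*$ & a best action of the drawn position\\
$f_y(t)=1+\frac{\alpha(t-y)}{2y}$ & tangent to $(t/y)^{\alpha/2}$ at $t=y$\\
$\kappa=\frac{1+\eta}{(1-4\eta)^2}$, \ $\omega=\frac{\eta}{2Z^2}$ & constants of Lemma~\ref{lem:order}\\\bottomrule
\end{tabular}
\end{center}

\subsection{Proofs for Preliminaries}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:visible}]
(i) The case $h=0$ is immediate. For $h\ge1$ there are at most $2b$ estimates, and all are correct except with probability $2b^{-9}$. In that case $L\le V(x)\le L+w$. Except with probability $e^{-\ell^2}$, the random sample contains one of the $\lfloor\sqrt b\rfloor+1$ best actions. That action has value at most $L+w/\alpha^2$, which gives the second part of Eq.~\eqref{eq:good}. The cost is at most
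\[
10\ell^2\bigl(b+\lceil\ell^2\sqrt b\rceil\alpha^{2\alpha}\bigr)U_{h-1}(w)\le\ell^3U_h(w).
\]

(ii) Let $J\ge1$ be least with $2^Jw\ge2$. At a position $x$, define $W_0=\Lab_h(x,w)$ and $W_J=0$. For $0<j<J$ let
\[
W_j=\max_a s\cdot\Est_{h-1}(q_a,2^jw,16^{-j}b^{-10}),
\]
or $W_j=V(x)$ if $h=0$. Put $n=\lceil\ell^4\rceil$. For each $0\le j<J$, average $8^jn$ independent copies of $W_j-W_{j+1}$, with a fresh $x\sim q$ for each copy. Return the maximum of $-1$ and the sum of these averages.

For the analysis, replace $W_0$ by $V(x)$ when the label is not good. For $0<j<J$, replace $W_j$ by $V(x)$ when $|W_j-V(x)|>2^jw$. The probability that any replacement occurs is at most
\[
nb^{-8}+2n\sum_{j\ge1}8^j16^{-j}b^{-9}\le b^{-7}.
\]
After replacement the expectations telescope to $m_w(q)$, and $|W_j-W_{j+1}|\le3\cdot2^jw$. The squared ranges of the weighted summands add up to at most $\sum_j36\cdot4^jw^2/(8^jn)\le72w^2/n$. By Hoeffding's inequality, the error exceeds $w/\alpha^2$ with probability at most $2e^{-\ell^2/36}$. The total failure probability is below $b^{-6}$.

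For $j<J$ we have $2^jw\le4$, so $U_h(2^jw)\ge1$. One copy at level $j$, including the draw of $x$, therefore costs $O((1+j)\ell^3)\,2^{-j\alpha}U_h(w)$. Summing over all copies gives $O(\ell^7)U_h(w)\le\ell^8U_h(w)$.
\end{proof}

\subsection{Full FSC Details}\label{app:details}
Fix $h\ge1$ and an admissible pair $(w,y)$.

\paragraph{Preparation.}
A trial begins by drawing $x\sim q$ and computing $L=\Lab_h(x,w)$ and $\hat m_a=\Mean_{h-1}(q_a,w')$ for all $a$. The preparation is \emph{good} if $L$ is good and $|\hat m_a-m_a|\le\xi$ for all $a$. By Lemma~\ref{lem:visible}, it is good with probability at least $1-b^{-4}$ and costs $O(\ell^{-2})\,bU'$. An action is \emph{ordinary} if $sQ_a\le L+\xi$, and \emph{exceptional} otherwise. After a good preparation there are at most $\sqrt b$ exceptional actions.

\paragraph{Verification.}
To verify $a$, compute $\hat Q=\Est_{h-1}(q_a,y/4)$, and declare success if $s\hat Q\ge L+5y/8$. The cost is at most $10\ell^24^\alpha U'=b^{o(1)}U'$. If the estimate is correct, success implies $sQ_a\ge L+y/2$, and $sQ_a\ge L+3y/4$ implies success. Each action is verified at most once per trial. Markov's inequality for $Y$ therefore gives
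\begin{equation}\label{eq:sound}
\Prb(\text{some verification in a trial succeeds})\le 2G_w(q)/y+b^{-7}.
\end{equation}
The right side is at most $5\zeta$ when $G_w(q)\le\zeta w$.

\paragraph{Filter.}
A filter repeats a randomized test independently. It moves a counter from $0$ by one step up or down according to each result. The action is \emph{dismissed} when the counter reaches $-1$, and it \emph{passes} when the counter reaches $R=\lceil\ell\rceil$.

\paragraph{Single-agent probe.}
For $s=+1$ we define $\Probe_h(q,w,y)$, which may report a \emph{hit}. At $h=0$ it makes no queries and never hits. At $h\ge1$ it performs one preparation and sets
\[
d_a=L-\hat m_a,\qquad y'=y(1-\eta/\alpha),\qquad y''=y(1-3/\alpha).
\]
It then treats each action as follows.
\begin{enumerate}
\item If $d_a<-2\xi$, verify $a$.
\item If $d_a>\zeta w'-2\xi$, skip $a$.
\item Otherwise run $\Probe_{h-1}(q_a,w',y')$. If it hits, filter $a$ with $\Cert_{h-1}(q_a,w',y'')$, stepping up on each acceptance. If $a$ passes, verify it.
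\end{enumerate}
The probe hits if some verification succeeds. The single-agent $\Cert_h(q,w,y)$ runs $\lceil1/\eta\rceil$ probes and accepts if any of them hits. It stops and rejects before exceeding the cost in (C3).

\paragraph{Admissibility.}
All recursive calls use admissible pairs. For $s=+1$ we have $y''<y'<y\le2$ and $e^A\le(w'/y')^\alpha\le(w'/y'')^\alpha=O(e^A)$. For $s=-1$ and $a\in I$, we have $yz_a^{2/\alpha}\le y_a\le2$ because $L,\hat m_a\ge-1$. The $\alpha$-th power of the ratio of the two precisions is $e^Az_a^{-2}$. It lies in $[e^{A/2},e^{2A}]$ because $\eta\le z_a\le Z$.

\subsection{Derived Lemmas}
\begin{lemma}[From certifiers to estimators]\label{lem:est}
If $\Mean_h$ and $\Cert_h$ exist, then $\Est_h$ exists.
\end{lemma}
\begin{proof}
For $g\ge2$ return $0$. Otherwise put $y=g(1-1/\alpha)$ and $w=ye^{A/\alpha}$, and run $\Mean_h(q,w)$ and $\Cert_h(q,w,y)$. Choose the interval $[\zeta w,w]$ on acceptance and $[0,y]$ on rejection. By (C1) and (C2), it contains $G_w(q)$ with probability at least $1-\beta$. Both intervals have length at most $y$, since $(1-\zeta)w\le y$.

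Add the midpoint of the chosen interval to the output of $\Mean_h$. With probability at least $3/4$, the result is within $y/2+w/\alpha^2\le g/2$ of $Q(q)$. The cost is $O(\eta^{-4})U_h(g)$, and $\eta^{-4}=\ell^{1/4}$. The median of $O(\log(1/\varphi))$ repetitions satisfies Definition~\ref{def:est}.
\end{proof}

\begin{lemma}[Filter]\label{lem:filter}
Let $p$ be the probability of an upward step.
\begin{enumerate}
\item[(i)] The expected number of tests is at most $(R+1)^2$.
\item[(ii)] If $p\le\beta$, it is at most $1/(1-2\beta)$, and the action passes with probability at most $b^{-10}$.
\item[(iii)] If $p\ge1-\beta$, the action is dismissed with probability at most $2\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_t$ be the counter. Until the filter stops, $(S_t+1)^2-t$ is a submartingale if $p\ge\frac12$, and $(R-S_t)^2-t$ is one if $p\le\frac12$. This gives (i). For $p<\frac12$, an unrestricted walk reaches $-1$ in expected time $1/(1-2p)$, and it ever reaches $R$ with probability $(p/(1-p))^R$. This gives (ii). For $p>\frac12$, it ever reaches $-1$ with probability $(1-p)/p$, which gives (iii).
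\end{proof}

By Wald's identity, the expected cost of a filter is the expected number of tests times the expected cost of one test. Part (i) and (C3) show that filtering and verifying \emph{any} action costs $b^{o(1)}U'$ in expectation.

\begin{lemma}[Tangent bound]\label{lem:tangent}
For admissible $(w,y)$ we have $f_y(Y)\le Z$ and $\E f_y(Y)=f_y(G_w(q))$. Also $f_y(t)\le(t/y)^{\alpha/2}$ for $t\ge0$. If $f_y(Y)>0$, then the label is good and
\begin{equation}\label{eq:near}
Y>y(1-2/\alpha)\ge3y/4,\qquad w'-Y+3\xi\le\zeta w'.
\end{equation}
\end{lemma}
\begin{proof}
Since $Y\le w\le ye^{2A/\alpha}$, we have $f_y(Y)\le1+(1+o(1))A\le Z$. The next two claims hold because $f_y$ is affine and tangent to a convex function. The condition $f_y(Y)>0$ means $Y>y(1-2/\alpha)$, and $Y>0$ requires a good label. Finally, $w'-y\le w'A/\alpha$ and $2y/\alpha+3\xi\le w'A/\alpha$.
\end{proof}

The next lemma is the source of the factor $1/2$. Let $I$ be a set of at most $b$ items, where item $a$ has a number $z_a\in(0,Z]$ and the \emph{price} $z_a^{-2}$. Add a symbol $\bot$ with $z_\bot=0$, which stands for a missing target. For an ordered sublist $\sigma$ of $I$, let $T(\sigma,a)$ be the total price of the items listed strictly before $a$. If $a$ is not listed, $T(\sigma,a)$ is the price of the whole list.

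\begin{lemma}[Search order]\label{lem:order}
There is a distribution over ordered sublists $\sigma$, depending only on $b$ and $(z_a)_{a\in I}$, such that for every $a\in I\cup\{\bot\}$,
\begin{equation}\label{eq:order}
\frac2b\,\E T(\sigma,a)-\kappa\,\Prb(a\in\sigma)\le\omega\,(1-4\eta-z_a).
\end{equation}
\end{lemma}
\begin{proof}
By the minimax theorem for finite games, it suffices to fix a distribution $p$ on $I\cup\{\bot\}$ and find a random list that satisfies the $p$-average of Eq.~\eqref{eq:order}. If $\sum_ap_az_a\le1-4\eta$, the empty list does so.

Otherwise put $r_a=\min\{p_az_a^2,\,2Z/b\}$. Order $I$ by decreasing $r_a$, and place $\bot$ last. Draw $u$ uniformly from $[0,2Z/b]$, and let $\sigma$ be the prefix of items with $r_a>u$. Then $\Prb(a\in\sigma)=br_a/(2Z)$. The price of $a$ is paid only if $a$ is listed and the target comes later in the order. Since $r_az_a^{-2}\le p_a$,
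\[
\sum_ap_a\,\frac2b\,\E T(\sigma,a)\le\frac1Z\sum_{a\in I}r_az_a^{-2}\sum_{a'\text{ after }a}p_{a'}\le\frac1Z\sum_{a\text{ before }a'}p_ap_{a'}\le\frac1{2Z}.
\]
Next put $t_a=p_az_a$ and $t_0=(1-4\eta)/b$. Since $z_a\le Z$ and $t_0\le1/b$,
\[
p_ar_a\ge\min\{t_a^2,\,2t_a/b\}\ge2t_0t_a-t_0^2 .
\]
Summing over at most $b$ items and using $\sum_at_a>1-4\eta$ gives $\sum_ap_ar_a\ge(1-4\eta)^2/b$. Hence $\kappa\sum_ap_a\Prb(a\in\sigma)\ge(1+\eta)/(2Z)$. The averaged left side of Eq.~\eqref{eq:order} is thus at most $-\eta/(2Z)=-\omega Z$. The averaged right side is at least $-\omega Z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:induction}: alternating players}
We induct on $h$. At $h=0$ every hidden surplus is zero, so rejecting at once is a certifier. Let $h\ge1$, and suppose that $\Est_{h-1}$, $\Mean_{h-1}$ and $\Cert_{h-1}$ have been constructed. By Lemmas~\ref{lem:visible} and~\ref{lem:est}, it suffices to check that Algorithm~\ref{alg:fsc} gives a certifier at height $h$.

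Property (C3) holds by construction. If $G_w(q)\le\zeta w$, Eq.~\eqref{eq:sound} bounds the acceptance probability by $5\zeta\lceil\eta^{-4}\rceil=O(A\eta^4)\le\beta$. This is (C2). For (C1) and (C4), assume $G_w(q)\ge y$ and consider one trial without the cost cap.

\emph{What the numbers $y_a$ reveal.}
Condition on a good preparation. An ordinary action has $Q_a\ge-L-\xi$, so
\begin{equation}\label{eq:ordinary}
G_a=Q_a-m_a\ge-L-\hat m_a-2\xi=y_a .
\end{equation}
Since $G_a\le w'$, every action with $y_a>w'$ is exceptional. The best action has $Q_{a^*}=-L-Y$, so
\begin{equation}\label{eq:best}
0\le G_{a^*}\le y_{a^*}-Y+3\xi .
\end{equation}

\emph{Costs.}
For an ordinary $a\in I$, Eq.~\eqref{eq:ordinary} gives $G_a\ge yz_a^{2/\alpha}$. Thus (C1) and (C4) apply to the tests in its filter. By Lemma~\ref{lem:filter}(ii), that filter has expected cost at most $z_a^{-2}U'/(1-2\beta)$, and it leads to a verification with probability at most $b^{-10}$. The exceptional actions together cost $b^{1/2+o(1)}U'$ in expectation. So everything except the filters of ordinary actions, including the preparation, costs $O(\ell^{-2})\,bU'$ in expectation.

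Given the preparation, let $S$ be the probability that the trial accepts. Let $C$ be its expected cost divided by $bU'/2$. We claim that after every good preparation,
\begin{equation}\label{eq:claim}
(1-2\beta)C-\frac{\kappa S}{1-3\beta}\le\omega\bigl(1-2\eta-f_y(Y)\bigr)+3\beta\omega+O(\ell^{-2}).
\end{equation}
Charging the whole list and using Eq.~\eqref{eq:order} for $\bot$, we always have
\begin{equation}\label{eq:whole}
(1-2\beta)C\le\frac2b\,\E T(\sigma,\bot)+O(\ell^{-2})\le\omega(1-4\eta)+O(\ell^{-2}).
\end{equation}

\emph{Case 1: $f_y(Y)<2\eta$.} Eq.~\eqref{eq:whole} implies Eq.~\eqref{eq:claim} directly.

\emph{Case 2: $f_y(Y)\ge2\eta$ and $y_{a^*}>w'$.} The action $a^*$ is verified unless the trial has already accepted. Since $Y\ge3y/4$, we get $S\ge1-b^{-10}$, and hence $\kappa S/(1-3\beta)\ge1\ge\omega Z$. Together with Eq.~\eqref{eq:whole} and $f_y(Y)\le Z$, this gives Eq.~\eqref{eq:claim}.

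\emph{Case 3: $f_y(Y)\ge2\eta$ and $y_{a^*}\le w'$.} By Eq.~\eqref{eq:best}, $y_{a^*}\ge Y-3\xi>0$. Lemma~\ref{lem:tangent} gives
\[
(y_{a^*}/y)^{\alpha/2}\ge f_y(Y-3\xi)=f_y(Y)-3/\alpha\ge f_y(Y)-\eta\ge\eta .
\]
So $a^*\in I$ and $z_{a^*}\ge f_y(Y)-\eta$. Eqs.~\eqref{eq:near} and~\eqref{eq:best} also give $G_{a^*}\le\zeta w'$. By (C2) and Lemma~\ref{lem:filter}(iii), if the search reaches $a^*$, then $a^*$ passes and is successfully verified with probability at least $1-3\beta$. Therefore $S\ge(1-3\beta)\Prb(a^*\in\sigma)$, and
\[
(1-2\beta)C\le\frac2b\,\E T(\sigma,a^*)+3\beta\cdot\frac2b\,\E T(\sigma,\bot)+O(\ell^{-2}).
\]
Applying Eq.~\eqref{eq:order} to $a^*$ and to $\bot$ proves Eq.~\eqref{eq:claim}.

\emph{Averaging over outcomes.}
After any preparation, $C\le b^{o(1)}$ and the right side of Eq.~\eqref{eq:claim} is at least $-1$. Preparations that are not good therefore add at most $b^{-4+o(1)}$ when we take expectations. Also $\E f_y(Y)=f_y(G_w(q))\ge1$. Hence
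\[
(1-2\beta)\,\E C-\frac{\kappa\,\E S}{1-3\beta}\le-2\eta\omega+3\beta\omega+O(\ell^{-2})\le-\eta\omega .
\]
The last step uses $\beta=\eta^2$ and $\eta\omega=\eta^2/(8A^2)\gg\ell^{-2}$. Since $\kappa=1+9\eta+O(\eta^2)$, we conclude that
\[
\E S\ge\eta^3\qquad\text{and}\qquad \E C\le(1+10\eta)\,\E S .
\]
By Wald's identity, independent trials repeated until the first acceptance have expected total cost
\[
\frac{\E C}{\E S}\cdot\frac{bU'}2\le\lambda U'=U_h(y).
\]
Stopping earlier only lowers the cost, so (C4) holds. The certifier rejects only if all $\lceil\eta^{-4}\rceil$ trials fail or the cost cap is reached. By Markov's inequality for the cost, this has probability at most $e^{-1/\eta}+\eta^4\le\beta$. This is (C1). \qed

\subsection{Proof of Proposition~\ref{prop:induction}: a single agent}
We add three statements to the induction. For every admissible $(w,y)$ and every $q$, the call $\Probe_h(q,w,y)$ satisfies:
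\begin{enumerate}
\item[(P1)] $\Prb(\text{hit})\ge f_y(G_w(q))/(2Z)$;
\item[(P2)] $\Prb(\text{hit})\le5\zeta$ if $G_w(q)\le\zeta w$;
\item[(P3)] its expected cost is at most $U_h(y)$.
\end{enumerate}
These make the single-agent $\Cert_h$ a certifier. If $G_w(q)\ge y$, it rejects with probability at most $e^{-1/(2Z\eta)}+2\eta^3\le\beta$, where the second term accounts for the cost cap. If $G_w(q)\le\zeta w$, it accepts with probability at most $10\zeta/\eta\le\beta$. Lemmas~\ref{lem:visible} and~\ref{lem:est} then give $\Est_h$.

At $h=0$ the three statements hold because $G_w(q)=0$ and $f_y(0)<0$. Let $h\ge1$. Statement (P2) follows from Eq.~\eqref{eq:sound}.

\emph{Proof of (P3).}
After a good preparation, an ordinary action has $0\le G_a\le d_a+2\xi$. So it does not fall under rule 1, and under rule 3 it has $G_a\le\zeta w'$. Its probe hits with probability at most $5\zeta$. By (C2), (C3) and Lemma~\ref{lem:filter}(ii), the work after a hit has expected cost $O(\eta^{-4})U'$. The recursive probes cost at most $bU_{h-1}(y')\le(1+2\eta)bU'$ in expectation. As before, the preparation, the exceptional actions and the preparations that are not good contribute $O(\ell^{-2})\,bU'$. The total is at most
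\[
\bigl(1+2\eta+O(\zeta\eta^{-4})+O(\ell^{-2})\bigr)\,bU'\le\lambda U'=U_h(y).
\]

\emph{Proof of (P1).}
Condition on $x$ and $L$, and suppose that $f_y(Y)>0$. The label is then good, and the whole preparation is good with conditional probability at least $1-b^{-5}$. In that case $Q_{a^*}=L+Y$, so
\[
w'\ge G_{a^*}\ge Y+d_{a^*}-\xi .
\]
By Eq.~\eqref{eq:near}, $d_{a^*}\le\zeta w'-2\xi$, so $a^*$ is not skipped. We claim that it produces a hit with probability at least $(f_y(Y)+\eta/4)/(2Z)$.

Under rule 1, its verification succeeds with probability at least $1-b^{-10}$. This suffices because $f_y(Y)\le Z$. Under rule 3 we have $G_{a^*}\ge Y-3\xi\ge y''$. By (P1) at height $h-1$, (C1) and Lemma~\ref{lem:filter}(iii), the probability of a hit is at least $(1-3\beta)f_{y'}(Y-3\xi)/(2Z)$. For $t\ge2y/3$,
\[
f_{y'}(t)-f_y(t)=\frac{\alpha t}2\Bigl(\frac1{y'}-\frac1y\Bigr)\ge\frac{\eta t}{2y}\ge\frac\eta3 .
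\]
Consequently,
\[
(1-3\beta)f_{y'}(Y-3\xi)\ge f_y(Y)+\frac\eta3-\frac3\alpha-3\beta(Z+1)\ge f_y(Y)+\frac\eta4,
\]
which proves the claim.

Since $b^{-5}(Z+1)\le\eta/4$, the probability of a hit given $x$ and $L$ is at least $f_y(Y)/(2Z)$. The same bound is trivial when $f_y(Y)\le0$. Taking expectations and using Lemma~\ref{lem:tangent} gives (P1). \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:opt} and Corollary~\ref{cor:disc}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By a union bound, all root estimates are correct with probability at least $1-\delta$. On that event, each $\hat v_a$ in round $k$ is within $2\rho_k$ of the true action value, since estimation and truncation each contribute at most $\rho_k$. The stopping rule then returns only $\varepsilon$-optimal actions, and it is met once $8\rho_k\le\Delta_*+\varepsilon$. So every executed round has $\rho_k>\rho$.

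Round $k$ makes at most
\[
b^2\,\ell\,\log\frac b{\rho_k\delta}\;\lambda^{d(\rho_k)-1}(4/\rho_k)^\alpha
\]
queries. These bounds at least double from each round to the next. Using $\lambda\ge b/2$, their sum is at most $4b\ell\log(b/(\rho\delta))\,\lambda^{d(\rho)}(4/\rho)^\alpha$. Each query costs at most $c$, and $\rho\le3/16$, so the stated bound follows for $b\ge b_0$.

If $\varepsilon>0$, the action with the largest estimate meets the stopping rule once $4\rho_k\le\varepsilon$, whatever the estimates are. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The upper bound is the last claim of Theorem~\ref{thm:main}, with $c=1$ and $d(\rho)=D$.

For the lower bound, take deterministic transitions and $V_F=0$ at all nonterminal positions. Let the first root action lead to a complete tree of height $D-1$ with payoffs $\pm1$. Let all other payoffs be $0$. Since $\varepsilon<1$, an $\varepsilon$-optimal root action determines the value of that subtree.

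For $s=-1$, this value is a complete $b$-ary NAND formula of depth $D-1$. Saks and Wigderson \cite{sw} and Santha \cite{santha} proved that evaluating this formula with error at most $1/3$ requires
\[
\Omega_b\Bigl(\bigl(\tfrac14(b-1+\sqrt{b^2+14b+1})\bigr)^{D-1}\Bigr)
\]
leaf queries. The base is at least $b/2$. For $s=+1$, the value is the OR of $b^{D-1}$ bits. Distinguishing the all-zero input from an input with one uniformly placed $1$ requires $b^{D-1}/3$ queries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
The reward collected in the first $d$ steps, with the sign of the player to move, is a fast evaluation with error at most $\gamma^d$. The proof of Theorem~\ref{thm:main} uses only truncated trees, so it applies with $d(\rho)=\lceil\log(1/\rho)/\log(1/\gamma)\rceil$. Since $\log\lambda\le\log\lambda_s+10\eta$, the upper bound follows.

For the lower bound, take the trees in the proof of Theorem~\ref{thm:opt}, with the largest height $D$ for which $\gamma^D>\varepsilon$. Make each leaf absorbing, and let it pay its payoff at every later step to the player who was to move there. All values are multiplied by $\gamma^D$, and each simulator call reveals at most one leaf. So $\Omega(\lambda_s^D)$ calls are needed.
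\end{proof}

\end{document}
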